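# Minimax identification and filtering of low rank graphical models in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large system driven by few sources has a rank-deficient spectral density, and its nodes obey a deterministic dynamic relation. Measurement noise hides both facts. Recovering them is a nonconvex errors-in-variables problem. In this paper, we determine its statistical cost up to logarithmic factors and attain that cost in polynomial time. Consider $N$ noisy samples of $p$ nodes, with unknown rank $l\le p/2$ and a relation of unknown McMillan degree $n$. If the signal-to-noise ratio is at least $\gamma\in(0,1]$, the minimax squared error for the relation is of order $p(l+n)/(\gamma^2N)$, whatever the latent spectrum. Without any excitation assumption, the minimax error for the hidden record is $lN$ noise variances plus an excess of order $p(l+n)$. Neither bound involves a stability margin, a mixing time or a condition number of a realization. The proofs rest on a polynomial plus low rank structure that rational matrices possess at every frequency scale.

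## I. Introduction

Many networks have far fewer sources of variation than nodes. A stationary model of such a network is a process $y(t)$ of dimension $p=m+l$ whose spectral density has rank $l$. After reordering, its entries split into $l$ key nodes $y_l$ and $m$ dependent nodes $y_m$, with

$$y_m(t)=H(z)y_l(t). \tag{1}$$

This deterministic relation, its identification from exact data and the associated network topology are studied in [2–4].

Cao and Li [1] observed that even weak sensor noise can ruin methods designed for exact data. They named the noisy version of (1) a low rank graphical model, and proposed a two-stage algorithm that filters $y$ and estimates $H$. Their algorithm takes the rank, the key nodes and the zero pattern of $H$ as given, and optimizes a nonconvex criterion locally. Their consistency statement presupposes noise-free samples of $y_l$. This leaves the question of how accurately $H$ and $y$ can be recovered from noisy samples alone, and whether that accuracy is computationally attainable.

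Errors-in-variables identification [5] supplies mainly asymptotic results for a fixed model structure. Global total least squares and structured low rank approximation [6, 7] lead to nonconvex programs, and shrinkage methods for trajectory denoising have been assessed numerically [8]. The finite-sample bounds of [9] allow noisy states, but use exactly observed white inputs and depend on stability and controllability constants. Lee [10] obtains near-optimal rates by multiscale singular value truncation, again from exactly observed white inputs, and from a record longer than the memory of the system. The factor methods of [11, 12] estimate a subspace that does not vary with frequency.

For filtering, the closest work concerns signals obeying an unknown recurrence [13, 14]. Ostrovskii [14] gives a tractable near-minimax estimator for one channel and no input, that is, $p=1$ and $l=0$. With unknown inputs the risk has a leading term $lN\sigma^2$, where $\sigma^2$ is the noise variance. Losing a constant factor on this term would swamp the cost of learning. Moon and Weissman [15] compete with filters without such a loss, but only with those of a fixed finite impulse response length.

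In this paper, both questions are answered up to logarithmic factors. Let $\Pi(\theta)$ be the orthogonal projector onto the graph of $H(e^{i\theta})$. It determines $l$ and $H$ and does not depend on a choice of key nodes. Let $d$ be logarithmic in $p$, $N$ and the signal amplitude.

* **Identification** (Theorems 9 and 12). A polynomial-time estimator attains
$$\frac1\pi\int_0^\pi\|\hat\Pi-\Pi\|_F^2\,\mathrm d\theta\le C\,\frac{p(l+n)}{\gamma^2N}\,d^{15},$$
and no estimator improves on the order $m(l+n)/(\gamma^2N)$. The latent spectrum need not be rational, continuous or bounded.
* **Filtering** (Corollary 6 and Theorem 11). Over all trajectories with $l$ inputs and $n$ states, the minimax risk lies between
$$\sigma^2\{lN+m(l+n)-2\}\quad\text{and}\quad\sigma^2\{lN+Cp(l+n)d^7\}.$$
A polynomial-time estimator attains the upper bound.

In the regime $m>l$ of [1] we have $p<2m$, so both pairs of bounds match up to logarithms. Neither estimator is told $l$, $n$ or the key nodes. To our knowledge, these are the first such guarantees when every variable of the system is noisy.

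The main new tool is Theorem 2. It is motivated by Peller's characterization of Hankel operators through Besov spaces [16], but is proved directly. Several other ideas are borrowed:

* transient terms and local polynomials, from frequency-domain identification [17];
* multiwavelets and thresholding [18–20];
* Stein's identity [21] and Capon's inverse covariance [22];
* Gaussian sample cloning [23] and stochastic Neumann series [24].

Section II fixes notation, and Section III describes the problem and its structure. Sections IV and V treat filtering and identification. Section VI gives the lower bounds, and Section VII concludes.

## II. Notations and Preliminaries

**For matrices.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. The map $\mathrm{SVT}_\tau$ replaces each singular value $s$ by $\max(s-\tau,0)$.

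**For measurement sequences.** A record is a real $p\times N$ matrix $y=[y(0),\dots,y(N-1)]$. We take $N\ge4$ to be a power of two. For other lengths, one uses the longest such prefix for identification. For filtering, one cuts the record into at most $1+\log_2N$ dyadic pieces.

Put $K=N/2$, $\theta_k=\pi(k-\frac12)/K$ and $z_k=e^{i\theta_k}$, so that $z_k^N=-1$. The transform of $y$ is

$$Y_k=\frac1{\sigma\sqrt N}\sum_{t=0}^{N-1}y(t)z_k^{-t},\qquad k=1,\dots,K .$$

This is a bijection onto $\mathbb C^{p\times K}$, and $\|y\|_F^2=2\sigma^2\|Y\|_F^2$. It maps white Gaussian noise of covariance $\sigma^2I$ to independent standard complex Gaussian entries.

**For constants.** The letters $C,c$ denote positive absolute constants. We are given $\beta\ge2$, a crude bound on $\|y\|_F/\sigma$, and set

$$\Lambda=pN\beta,\qquad d=\lceil C_0\log\Lambda\rceil .$$

A quantity is *negligible* if it is at most $\Lambda^Ce^{-cd}$. The absolute constant $C_0$ is chosen last, so large that each of the finitely many negligible bounds below is at most $\Lambda^{-10}$.

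**For blocks and polynomials.** The variable $x=\tan(\theta/2-\pi/4)$ is a Möbius function of $z=e^{i\theta}$. Its grid values satisfy

$$\frac{\pi}{2K}|j-k|\le|x_j-x_k|\le\frac\pi K|j-k|. \tag{2}$$

A *polynomial* means a complex polynomial in $x$ of degree less than $d$. A *block* is a dyadic subinterval $J$ of $\{1,\dots,K\}$. The value of a function $g$ at the $k$-th grid point is $g_k$, and $gY$ is the sequence $(g_kY_k)$. For sequences of rows, $\langle g,g'\rangle_J=\sum_{k\in J}g_kg_k'^*$, with norm $\|g\|_J$.

**For rational matrices.** Degree means McMillan degree. It is subadditive under sums and products, and invariant under inversion, transposition and Möbius changes of variable. A complex rational matrix $F$ is *admissible* if $\|F_k\|\le\Lambda^2$ for every $k$. Nothing is assumed between grid points.

We use the following consequence of minimal bases and normalized coprime factorization [25, 26]. The column space of a real rational matrix $G$ of degree at most $n$ has a stable rational basis $\Theta$ with $\Theta^*\Theta=I$ on the unit circle. This basis has a realization with at most $n$ states whose system matrix is an isometry. The *graph projector* $\Pi(z)=\Theta(z)\Theta(1/z)^\top$ has degree at most $2n$. We write $\|F\|_2^2=\pi^{-1}\int_0^\pi\|F\|_F^2\,\mathrm d\theta$.

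## III. Problem description

### A. Low rank graphical model

As in [1], we observe

$$\zeta(t)=y(t)+e(t),\qquad t=0,\dots,N-1,$$

where $e$ is white Gaussian noise of known covariance $\sigma^2I$, independent of $y$. The transforms satisfy $Z=Y+E$.

Let $\mathcal L(l,n)$ be the set of records of the form

$$s(t+1)=\mathsf As(t)+\mathsf Bu(t),\qquad y(t)=\mathsf Cs(t)+\mathsf Du(t), \tag{3}$$

with $s(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^l$. The matrices, the input and the initial state are arbitrary. Taking $u=y_l$ covers (1) for every causal $H$ of degree at most $n$ and every ordering of the nodes. Let $\Pi$ be the graph projector of $G(z)=\mathsf D+\mathsf C(zI-\mathsf A)^{-1}\mathsf B$.

**Lemma 1.** *The graph projector satisfies*

$$\int_0^\pi\|\mathrm d\Pi/\mathrm d\theta\|_*\,\mathrm d\theta\le4\pi n. \tag{4}$$

*If no $z_k$ is an eigenvalue of $\mathsf A$, then*

$$Y_k=G_kU_k+f_k,\qquad f(z)=z\mathsf C(zI-\mathsf A)^{-1}\frac{s(0)+s(N)}{\sigma\sqrt N}. \tag{5}$$

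*If also $\|y\|_F\le\beta\sigma$, then $F^\circ=(I-\Pi)[\,I,\,-f\,]$ is admissible, has degree at most $3n$, and satisfies $F_k^\circ\binom{Y_k}{1}=0$.*

*Proof.* Let $(A,B,C,D)$ be the isometric realization of $\Theta$. Then

$$\|\mathrm d\Theta/\mathrm d\theta\|_*\le\|C(zI-A)^{-1}\|_F\,\|(zI-A)^{-1}B\|_F .$$

Since $A^*A+C^*C\preceq I$ and $AA^*+BB^*\preceq I$, both Gramians are at most $I$. Each factor therefore has mean square at most $n$ on the circle, and Cauchy–Schwarz gives (4).

Summing (3) against $z_k^{-t}$ and using $z_k^N=-1$ gives (5). Finally, $(I-\Pi)G=0$, so $(I-\Pi_k)f_k=(I-\Pi_k)Y_k$, which has norm at most $\beta$. ∎

### B. Polynomial plus low rank structure

A pole near the unit circle prevents polynomial approximation on nearby blocks. The next theorem shows that only a few directions are affected at each scale. Their total number is essentially the degree, whatever the dimension or the pole locations.

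**Theorem 2 (Polynomial plus low rank structure).** *Let $F$ be admissible, with $p$ rows and degree at most $n$. Let $b$ be a power of two with $3d\le b\le K/2$. For each block $J$ of size $b$, there are an orthogonal projector $Q_J$ of rank $p-\nu_J$ and a polynomial matrix $L_J$ such that*

$$\sum_{|J|=b}\nu_J\le Cd^3n,\qquad \|a(F-L_J)\|_J\le\epsilon|a|\quad\text{for every row }a=aQ_J,$$

*where $\epsilon=8K^{3/2}\Lambda^22^{-d}$ is negligible.*

*Proof.* Take a minimal realization

$$F(x)=D_0+(x-x_\circ)C_0'\Psi(x)B_0,\qquad\Psi(x)=(I-(x-x_\circ)A_0)^{-1}, \tag{6}$$

where $x_\circ$ is not a pole. By minimality, $\Psi$ is finite on the grid. The space $\mathcal X$ of row functions $v\Psi(x)B_0$ has dimension at most $n$.

For a grid point $w$, put $\Delta_wg=(g(x)-g(w))/(x-w)$. The resolvent identity gives $\Delta_wF=C_0'\Psi(w)\Psi(x)B_0$ and $\Delta_w\Psi=\Psi(w)A_0\Psi(x)$. Thus $\Delta_w(aF)\in\mathcal X$ and $\Delta_w\mathcal X\subset\mathcal X$.

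We treat the blocks $J$ that are left children. Right children are handled separately in the same way. Let $b_0=\lfloor b/(3d)\rfloor\ge b/(6d)$. In the sibling of each $J$, mark $d$ disjoint runs $J^{(1)},\dots,J^{(d)}$ of $3b_0$ consecutive indices. Let $\Omega_i$ be the whole grid with the first $i$ runs of every sibling removed. Every left child lies in $\Omega_d$. Let $\mathcal X_i$ be the restriction of $\mathcal X$ to $\Omega_i$, with the $\ell^2$ norm.

Fix $i$ and an orthonormal basis $(g^\alpha)$ of $\mathcal X_{i-1}$. The weights $\lambda_k=\sum_\alpha|g_k^\alpha|^2$ sum to at most $n$. Let $j(J)$ minimize $\lambda$ over the middle third of $J^{(i)}$, so that

$$\sum_J\lambda_{j(J)}\le n/b_0 .$$

Put $w_{J,i}=x_{j(J)}$ and $\delta=2\pi b/K$. Since $j(J)\in\Omega_{i-1}$, the map $T_{J,i}=\delta\Delta_{w_{J,i}}$ is well defined from $\mathcal X_{i-1}$ to $\mathcal X_i$. By (2),

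$$\|T_{J,i}\|_F^2\le32b^2\sum_{k\in\Omega_i}\frac{\lambda_k+\lambda_{j(J)}}{|k-j(J)|^2}.$$

Every distance here exceeds $b_0$, and the indices $j(J)$ are at least $b$ apart. Hence $\sum_J|k-j(J)|^{-2}\le6/b_0^2$ and $\sum_k|k-j(J)|^{-2}\le2/b_0$. It follows that

$$\sum_J\|T_{J,i}\|_F^2\le256(b/b_0)^2n\le Cd^2n. \tag{7}$$

Now fix $J$ and a row $a$. Define $g^{(0)}=aF$ and $g^{(i)}=\delta\Delta_{w_{J,i}}g^{(i-1)}$. For $i=2,\dots,d$, require $g^{(i-1)}|_{\Omega_{i-1}}$ to be orthogonal to the right singular vectors of $T_{J,i}$ whose singular values exceed $\frac12$. These are at most $4\sum_i\|T_{J,i}\|_F^2$ linear conditions on $a$. Let $Q_J$ project onto their solution space. The bound on $\sum\nu_J$ follows from (7).

Admissibility and (2) give $\|g^{(1)}\|_{\Omega_1}\le4K^{3/2}\Lambda^2|a|$. If $a=aQ_J$, each later step at least halves the norm, so $\|g^{(d)}\|_J\le\epsilon|a|$. Let $L_J$ interpolate $F$ at $w_{J,1},\dots,w_{J,d}$. Newton's interpolation formula reads

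$$a(F-L_J)(x)=g^{(d)}(x)\prod_{i=1}^d\frac{x-w_{J,i}}\delta ,$$

and each factor in the product has modulus at most one on $J$. ∎

### C. Multiscale thresholding

Theorem 2 lets us compete with all rational matrices without searching over their poles. Suppose we are given regressors $X_k\in\mathbb C^{q\times q'}$ and a power of two $M$ with $3d\le M\le K$. Blocks of size $M$ are called *leaves*.

For a block $J$ with $|J|\ge M$, let $\mathcal V_J$ consist of the sequences equal to $gX$ on $J$ and zero elsewhere, where $g$ is a polynomial row. Define $\mathcal W_J$ as follows.

* If $|J|>M$ and $J$ has children $J',J''$, then $\mathcal W_J=(\mathcal V_{J'}\oplus\mathcal V_{J''})\ominus\mathcal V_J$.
* If $J$ is a leaf, then $\mathcal W_J$ is the orthogonal complement of $\mathcal V_J$ among the sequences supported on $J$.

Together with $\mathcal V_{\{1,\dots,K\}}$, these spaces decompose $\mathbb C^{1\times q'K}$ orthogonally. Let $\mathcal P$ be the family of their projectors, acting on rows from the right. For $\tilde Y\in\mathbb C^{p\times q'K}$, define

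$$\mathrm{MT}_\tau(\tilde Y)=\sum_{P\in\mathcal P}\mathrm{SVT}_\tau(\tilde YP).$$

**Proposition 3.** *Let $Y\in\mathbb C^{p\times q'K}$. Suppose that $\|Y\|_F$ and all $\|X_k\|$ are at most $\Lambda^2$, and that $\|(\tilde Y-Y)P\|\le\tau$ for every $P\in\mathcal P$. Then every admissible $p\times q$ matrix $F$ of degree at most $n$ and normal rank at most $r$ satisfies*

$$\|\mathrm{MT}_\tau(\tilde Y)-Y\|_F^2\le\|FX-Y\|_F^2+C\tau^2(r+nd^4)+1 .$$

*Proof.* We choose a comparison matrix $B_P$ for each $P$. For the two spaces attached to the root, take $B_P=(FX)P$. By (6), its columns lie in the sum of the ranges of $D_0$ and $C_0'$, so its rank is at most $r+n$.

For every other $\mathcal W_J$, take $B_P=(I-Q_J)(FX)P$, of rank at most $\nu_J$. Since $\mathcal V_J\perp\mathcal W_J$,

$$(FX)P-B_P=\big(Q_J(F-L_J)X\big)P,$$

which is negligible by Theorem 2. There are at most $d$ levels, so $\sum_P\operatorname{rank}B_P\le C(r+nd^4)$.

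Apply Lemma 13 of the Appendix to each $P$ and add, using orthogonality:

$$\|\mathrm{MT}_\tau(\tilde Y)-Y\|_F^2\le\Big\|\sum_PB_P-Y\Big\|_F^2+8\tau^2\sum_P\operatorname{rank}B_P .$$

Since $\|FX-Y\|_F\le\Lambda^C$, replacing $\sum_PB_P$ by $FX$ changes the first term negligibly. ∎

Theorem 2 and Proposition 3 are deterministic. They also hold, with the same $d$ and $\Lambda$, on the grid obtained by replacing $K$ with a smaller power of two.

## IV. Filtering of low rank processes

### A. Polynomial filters applied to noise

**Lemma 4.** *Let $J$ be a block of size $b\ge pd^3$. Let $\Xi\in\mathbb C^{p\times J}$ be the image of a standard complex Gaussian vector under a real-linear contraction. Let $\mathcal V$ be a fixed space of scalar sequences on $J$, of dimension at most $(p+1)d$. Put $\eta=C_1\sqrt{pd^3/b}$, with $C_1\ge1$ a suitable absolute constant. With probability at least $1-e^{-d}$, all polynomial rows $g,g'$ and all $v\in\mathcal V$ satisfy*

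$$|\langle g\Xi,v\rangle_J|\le\eta\|g\|_J\|v\|_J,\qquad|\langle g\Xi,g'\Xi\rangle_J-\mathbb E\langle g\Xi,g'\Xi\rangle_J|\le\eta\|g\|_J\|g'\|_J, \tag{8}$$

*and hence*

$$\|v+g\Xi\|_J^2\ge(1-\eta)\|v\|_J^2+\mathbb E\|g\Xi\|_J^2-2\eta\|g\|_J^2. \tag{9}$$

*Proof.* Consider the interval spanned by the points $x_k$, $k\in J$. By Markov's inequality for polynomials, $|g|$ is at least half its maximum on a subinterval of relative length $1/(4d^2)$. By (2), this subinterval contains at least $cb/d^2$ grid points. Thus $\max_{k\in J}|g_k|^2\le\mu\|g\|_J^2$ with $\mu=Cd^2/b$.

Fix unit $g$ and $v$. The Gaussian variable $\langle g\Xi,v\rangle_J$ has variance at most $\mu$. The variable $\|g\Xi\|_J^2$ is a nonnegative Gaussian quadratic form of trace at most one and norm at most $\mu$. By Lemma 14(a), both are within $C(\sqrt{\mu t}+\mu t)$ of their means, except with probability $Ce^{-t}$.

The unit spheres involved have $\frac14$-nets of size at most $9^{2(p+1)d}$. Maxima over these nets control the norms of the two forms within a factor of two. A union bound with $t=Cpd$ proves (8). Expanding the square gives (9). ∎

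### B. The filter

The hidden record cannot be regressed on the data, because it is not observed. Stein's identity supplies a substitute.

Take $X_k=\binom{Z_k}{1}$, where the constant entry accounts for the transient in (5). Elements of $\mathcal V_J$ have the form $v=gZ+h$, with $g$ a polynomial row and $h$ a scalar polynomial. For fixed $g,h$ and a constant row $a$, we have $\mathbb E\langle v,aE\rangle_J=\sum_{k\in J}g_ka^*$. On each leaf, define $\hat E$ as the array with rows in $\mathcal V_J$ that solves

$$\langle gZ+h,\,a\hat E\rangle_J=\sum_{k\in J}g_ka^*\qquad\text{for all }g,h,a. \tag{10}$$

This is a linear system of size $(p+1)d$. If it has no solution, put $\hat E=0$ on that leaf.

**Algorithm 1 (Filtering).** Input: $\zeta,\sigma,\beta$.

1. Let $M$ be the least power of two with $M\ge100C_1^2pd^3$, and put $\tau=2\sqrt M$.
2. If $M\le K$, solve (10) and put $\hat Y=\mathrm{MT}_\tau(Z-\hat E)$. Otherwise put $\hat Y=\mathrm{SVT}_\tau(Z)$.
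3. Invert the transform and project onto the ball of radius $\beta\sigma$. Output the result $\hat y$.

### C. Convergence analysis

For a $p\times(p+1)$ rational matrix $F$, let $y_F$ be the record with transform $FX$. It is the output of a rational filter, causal or not, with a rational boundary correction.

**Theorem 5 (Sharp oracle inequality).** *Let $y$ be any record with $\|y\|_F\le\beta\sigma$. With probability at least $1-\Lambda^{-10}$,*

$$\|\hat y-y\|_F^2\le\|y_F-y\|_F^2+C\sigma^2p(r+n)d^7$$

*simultaneously for all $n\ge0$, all $r\ge1$, and all admissible $F$ of degree at most $n$ and normal rank at most $r$.*

*Proof.* Suppose $M\le K$. Apply Lemma 4 to $E$ on every block $J$ with $|J|\ge M$, taking $\mathcal V=\{gY+h\}$. The total failure probability is negligible, and $\eta\le\frac1{10}\sqrt{M/|J|}$.

Write $v=gZ+h=v_0+gE$ with $v_0\in\mathcal V$. By (9),

$$\|v\|_J^2\ge\tfrac45\big(\|v_0\|_J^2+\|g\|_J^2\big).$$

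Thus $v$ determines $g$, and (10) is solvable. Adding over leaves shows that (10) holds on larger blocks as well. For a unit row $a$, use (8) with the constant polynomial $a$, whose norm is $\sqrt{|J|}$:

$$|\langle v,a(E-\hat E)\rangle_J|\le\eta\sqrt{|J|}\,\big(\|v_0\|_J+\|g\|_J\big)\le\tfrac15\sqrt M\,\|v\|_J .$$

Hence $\|(E-\hat E)P\|\le\sqrt{2M}/5$ for the root space and for every $\mathcal W_J$ with $|J|>M$. For the space $\mathcal W_J$ of a leaf, $\hat EP=0$, and (8) gives $\|EP\|^2\le1.1M$. At the root, (8) also gives $\|E\|^2\le1.1K$, so $\|X_k\|\le\Lambda^2$.

Proposition 3 now applies to $\tilde Y=Z-\hat E$, with $\tau^2\le Cpd^3$. The final projection cannot increase the error.

If $M>K$, pad $E$ to $M$ independent columns. The same Gaussian bound gives $\|E\|\le\tau$. Since $FX$ has rank at most $r+n$, Lemma 13 finishes the proof. ∎

**Corollary 6.** *Let $l+n\ge1$.*

*(a) Every $y\in\mathcal L(l,n)$ with $\|y\|_F\le\beta\sigma$ satisfies*

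$$\mathbb E\|\hat y-y\|_F^2\le\sigma^2\{lN+Cp(l+n)d^7\}.$$

*(b) In (3), let $\mathsf A$ be stable, $u$ standard white Gaussian noise, and $s(0)$ an independent centered Gaussian vector. Let $\bar y=\mathbb E[y\mid\zeta]$ be the Kalman smoother of the true model. With probability at least $1-2\Lambda^{-10}-\Pr(\|y\|_F>\beta\sigma)$,*

$$\|\hat y-y\|_F^2\le\|\bar y-y\|_F^2+C\sigma^2p(l+n)d^7 .$$

*Proof.* (a) The estimator is bounded, so its risk is continuous in $y$. We may therefore assume that no $z_k$ is an eigenvalue of $\mathsf A$. Take $F=[I,0]-F^\circ$, which is admissible, with degree at most $3n$ and normal rank at most $l+1$. By Lemma 1, $F_kX_k-Y_k=\Pi_kE_k$. Hence $\mathbb E\|y_F-y\|_F^2\le2\sigma^2lK=\sigma^2lN$. The failure event contributes at most $4\beta^2\sigma^2\Lambda^{-10}$.

(b) Write $y=\mathcal Os(0)+\mathcal Tu$ and $\varrho=(\zeta-\bar y)/\sigma^2$. Then $\bar y=\operatorname{Cov}(y)\varrho$, so $\bar y$ solves (3) with input $\mathcal T^\top\varrho$. This input is the response of the transposed system run backwards in time. Applying the computation of (5) to both recursions gives

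$$\bar Y=\Phi(Z-\bar Y)+\bar f,\qquad\Phi(z)=G(z)G(1/z)^\top/\sigma^2,\qquad\deg\bar f\le3n .$$

Thus $\bar y=y_F$ for $F=(I+\Phi)^{-1}[\Phi,\bar f]$, which has degree at most $7n$ and normal rank at most $l+1$. Since $\|\bar y\|_F\le\|\zeta\|_F$, we have $\|F_k\|\le1+2\|Z\|_F$. This is at most $\Lambda^2$ when $\|E\|_F\le\Lambda$, which fails with probability at most $\Lambda^{-10}$. Theorem 5 applies because it permits $F$ to depend on the data. ∎

## V. Identification of the deterministic relation

A relation cannot be identified in directions that are never excited. Let $H$ have degree at most $n$, with $l\ge1$. Let $\Theta$ be the normalized basis of the columns of $\binom HI$, with the nodes in any order.

**Assumption 1.** The record $y$ is generated by the isometric realization of $\Theta$ with input $u=\sqrt\gamma\,\sigma w+u'$, where $0<\gamma\le1$. The vectors $w(0),\dots,w(N-1)$ are independent standard Gaussian vectors, independent of the otherwise arbitrary pair $(u',s(0))$.

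This holds for every stationary Gaussian process obeying (1) with $\Phi_{y_l}\succeq\gamma\sigma^2I$. Indeed, $y=\Theta u$ for $u=\Theta^*y$. The rows of $\Theta$ that produce $y_l$ form a square contraction, so $\Phi_u\succeq\gamma\sigma^2I$. In distribution, $u$ is therefore white noise plus an independent process, and $s(0)$ depends only on their past.

### A. A local proxy for the graph projector

In this section, $M$ is the least power of two with $M\ge(72C_1)^2pd^9/\gamma^2$. Lemma 4 then has $\eta\le\gamma/(72d^3)$ on blocks of size $M$. We call these $K'=K/M$ blocks *bands*, and assume for now that $K'\ge6d$. In particular, $1/\gamma\le\Lambda$. The $j$-th band corresponds to the interval $[\pi(j-1)/K',\pi j/K')$. Let $\Pi_{(j)}$ be the value of $\Pi$ at its center.

Fix a band $J$. Let $\phi_k\in\mathbb R^d$ list the values of an orthonormal basis of scalar polynomials on $J$, with the constant first. Let $P_\circ$ project onto the orthogonal complement of these polynomials. Define

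$$\mathcal Y=[\phi_k\otimes Y_k]_{k\in J}\,P_\circ,\qquad S=\gamma I+\mathcal Y\mathcal Y^*,\qquad\Upsilon=\gamma[S^{-1}]_{11},\qquad\Pi_j^\circ=I-\Upsilon^d,$$

where $[\cdot]_{11}$ is the leading $p\times p$ block. Note that $0\preceq\Upsilon\preceq I$.

**Lemma 7.** *Under Assumption 1, outside an event of negligible probability, $\|y\|_F\le\beta\sigma$ implies*

$$\sum_{j=1}^{K'}\|\Pi_j^\circ-\Pi_{(j)}\|_F^2\le Cnd^4+1 .$$

*Proof.* Put $\Gamma=I-\Upsilon$. Completing the square shows that, for every row $a$,

$$M\,a\Gamma a^*=\min_{g,h}\big\{\|g-a\|_J^2+\gamma^{-1}\|gY+h\|_J^2\big\}, \tag{11}$$

where $g$ and $h$ are polynomial. The minimizing $g$ has coefficient row $\sqrt M[a,0]\gamma S^{-1}$, so $\|g\|_J^2\le M|a|^2$.

Let a bar denote the average over $k\in J$. Let $\omega_j$ be the supremum of $\|\Pi(\theta)-\Pi_{(j)}\|_*$ over the band. By (4), $\sum_j\omega_j\le4\pi n$.

*Directions orthogonal to the graph.* Apply Theorem 2 to $F^\circ$. For $a=aQ_J$, insert $[g,h]=aL_J$ in (11). By Lemma 1, $g$ differs negligibly from $a(I-\Pi)$, and $gY+h$ is negligible. Hence

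$$Q_J\Gamma Q_J\preceq Q_J\bar\Pi Q_J+\epsilon'I$$

with $\epsilon'$ negligible. Compression by $Q_J$ changes a contraction by at most $2\nu_J$ in nuclear norm. Therefore

$$\alpha_j:=\operatorname{tr}\Gamma(I-\Pi_{(j)})\le\omega_j+4\nu_J+p\epsilon'. \tag{12}$$

*Directions in the graph.* The state $s(N)$ depends on $w$ only through its orthogonal projection $w^\parallel$ on a fixed subspace of dimension at most $n$. Condition on $u'$, $s(0)$ and $w^\parallel$. This fixes the transient in (5), and

$$Y=Y''+\sqrt\gamma\,\Xi,\qquad\Xi_k=\Theta_kW_k^\perp,$$

where $Y''$ is fixed and $W^\perp$ is the transform of $\sigma(w-w^\parallel)$. Since $w^\parallel$ and $w-w^\parallel$ are independent, the matrices $\Pi_k'=\mathbb E\,\Xi_k\Xi_k^*$ satisfy

$$0\preceq\Pi_k'\preceq\Pi_k,\qquad\sum_{k=1}^K\operatorname{tr}(\Pi_k-\Pi_k')\le n .$$

Thus $\omega_j'=\|\bar\Pi'-\Pi_{(j)}\|_*$ satisfies $\sum_j\omega_j'\le Cn$.

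Apply (9) with $\mathcal V=\{gY''+h\}$. Outside an event of negligible probability, on every band and for all $g,h$,

$$\gamma^{-1}\|gY+h\|_J^2\ge\sum_{k\in J}g_k\Pi_k'g_k^*-2\eta\|g\|_J^2 .$$

For each $k$, we have $|g_k-a|^2+g_k\Pi_k'g_k^*\ge a\Pi_k'(I+\Pi_k')^{-1}a^*\ge\frac12a\Pi_k'a^*$. Evaluating (11) at its minimizer gives

$$\Gamma\succeq\tfrac12\bar\Pi'-2\eta I\succeq\tfrac12\bar\Pi'-\tfrac18I. \tag{13}$$

*Combining the estimates.* The compression of $I-\bar\Pi'$ to the range of $\Pi_{(j)}$ is positive semidefinite with trace at most $\omega_j'$. Hence $\bar\Pi'$ has at least $l-2\omega_j'$ eigenvalues above $\frac12$.

Let $R$ be the spectral projector of $\Gamma$ for $(\frac18,1]$. By (13), $\operatorname{tr}R\ge l-2\omega_j'$. Since $R\preceq8\Gamma$,

$$\operatorname{tr}(I-R)\Pi_{(j)}=l-\operatorname{tr}R+\operatorname{tr}R(I-\Pi_{(j)})\le2\omega_j'+8\alpha_j .$$

Also, $0\preceq\Pi_j^\circ\preceq I$, $\Pi_j^\circ\preceq d\Gamma$, and $I-\Pi_j^\circ\preceq I-R+(7/8)^dI$. Consequently,

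$$\|\Pi_j^\circ-\Pi_{(j)}\|_F^2\le\operatorname{tr}\Pi_j^\circ(I-\Pi_{(j)})+\operatorname{tr}(I-\Pi_j^\circ)\Pi_{(j)}\le(d+8)\alpha_j+2\omega_j'+p(7/8)^d .$$

Sum over $j$, using (12) and $\sum_J\nu_J\le Cd^3n$. ∎

### B. Nearly unbiased estimation of the proxy

A plug-in estimate of $\Pi_j^\circ$ has a bias that depends on the latent spectrum and need not average out across bands. We remove it with independent copies of the data.

Put $T=2d^2$, and draw independent standard complex Gaussian arrays $G^{(1)},\dots,G^{(T)}$ with average $\bar G$. Define

$$Z^{(t)}=Z+\sqrt T\,(G^{(t)}-\bar G).$$

A covariance computation shows that $Z^{(t)}=Y+\sqrt TE^{(t)}$, where the $E^{(t)}$ are independent and standard.

Group the copies into $d^2$ pairs. On each band, a pair gives $\hat S=\gamma I+\mathcal Z_1\mathcal Z_2^*$, where $\mathcal Z_1,\mathcal Z_2$ are built from the two copies as $\mathcal Y$ was built from $Y$. A group of $d$ such matrices gives

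$$\hat\Upsilon=\gamma\Big[\sum_{i=0}^{d-1}\Big(\prod_{t=1}^i(I-\hat S_0^{-1}\hat S_t)\Big)\hat S_0^{-1}\Big]_{11}.$$

The $d$ disjoint groups give

$$\tilde\Pi_j=I-\hat\Upsilon_1\hat\Upsilon_2\cdots\hat\Upsilon_d. \tag{14}$$

**Lemma 8.** *Fix $y$. There is an event $\mathcal G$, whose complement has negligible probability, conditionally on which the $\tilde\Pi_j$ are independent and satisfy*

$$\|\tilde\Pi_j-I\|\le2,\qquad\|\mathbb E[\tilde\Pi_j\mid\mathcal G]-\Pi_j^\circ\|\le2d\,2^{-d}.$$

*Proof.* For one pair on one band, write $\mathcal Z_i=\mathcal Y+\sqrt T\mathcal E_i$. Then

$$\Delta:=S^{-1/2}(\hat S-S)S^{-1/2}=S^{-1/2}\big(\sqrt T\,\mathcal Y\mathcal E_2^*+\sqrt T\,\mathcal E_1\mathcal Y^*+T\mathcal E_1\mathcal E_2^*\big)S^{-1/2}.$$

We have $\|S^{-1/2}\mathcal Y\|\le1$ and $\|S^{-1}\|\le1/\gamma$. Lemma 4, with the row space of $\mathcal Y$, bounds each of the first two terms by $\eta\sqrt{T/\gamma}$. It also gives $\|\mathcal E_2\|\le2$. Applying it again conditionally on $\mathcal E_2$ bounds the third term by $2\eta T/\gamma$. Each bound is at most $\rho/3$, where $\rho=1/(6d)$.

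Let $\mathcal G$ be the event that all three terms have norm at most $\rho/3$, for every pair and band. Its complement has negligible probability. It is an intersection of events that each involve one pair on one band, so conditioning preserves independence. Each of these events is invariant under the separate sign changes of $\mathcal E_1$ and $\mathcal E_2$. Thus, given $\mathcal G$, every $\Delta$ has mean zero and norm at most $\rho$.

The sum defining $\hat\Upsilon$ equals $S^{-1/2}VS^{-1/2}$, where $V$ is the same sum with $\hat S_t$ replaced by $I+\Delta_t$. A geometric series gives $\|V\|\le(1-3\rho)^{-1}$. Moreover,

$$\mathbb E[V\mid\Delta_0,\mathcal G]=I-\big(I-(I+\Delta_0)^{-1}\big)^d,$$

which is within $2^{-d}$ of $I$. Hence $\|\hat\Upsilon\|\le(1-\frac1{2d})^{-1}$, and its conditional mean is within $2^{-d}$ of $\Upsilon$. The factors in (14) are independent and $(1-\frac1{2d})^{-d}\le2$. Telescoping the product proves the claim. ∎

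**Algorithm 2 (Identification).** Input: $\zeta,\sigma,\beta,\gamma$.

1. If $K'<6d$, output $\hat\Pi=0$. Otherwise compute (14) on every band.
2. Apply $\mathrm{MT}_{30d}$ to $[\tilde\Pi_1,\dots,\tilde\Pi_{K'}]$ on the grid of band centers. Use $X_j=I_p$ and a leaf size in $[3d,6d)$.
3. Replace each resulting $p\times p$ matrix by a nearest orthogonal projector in Frobenius norm. This is the spectral projector of its Hermitian part for $(\frac12,\infty)$.
4. Output the function $\hat\Pi(\theta)$ that takes these values on the bands.

Both algorithms use $Np^2\operatorname{poly}(d)$ arithmetic operations, counting singular value decompositions at their usual cost.

### C. Convergence analysis

**Theorem 9 (Identification rate).** *Under Assumption 1, with probability at least $1-\Lambda^{-10}-\Pr(\|y\|_F>\beta\sigma)$,*

$$\|\hat\Pi-\Pi\|_2^2\le C\,\frac{p(l+n)}{\gamma^2N}\,d^{15}.$$

*Proof.* If $K'<6d$, the right side exceeds $l=\|\Pi\|_2^2$. Otherwise, condition on a record satisfying the bound of Lemma 7, and on $\mathcal G$. The matrices $D_j=\tilde\Pi_j-\mathbb E\tilde\Pi_j$ are then independent and centered, with norm at most 4.

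Since $X_j=I_p$, each $P\in\mathcal P$ has the form $P'\otimes I_p$, where $P'$ is a real deterministic projector of rank at most $6d$. For a real unit vector $\psi$, Lemma 14(b) gives

$$\Big\|\sum_j\psi_jD_j\Big\|\le12\sqrt d$$

except with probability $2pe^{-d}$. Apply this to orthonormal bases of the ranges of all the $P'$, which contain $K'$ vectors in total. Outside an event of negligible probability,

$$\big\|[D_1,\dots,D_{K'}]P\big\|\le\sqrt{6d}\cdot12\sqrt d\le30d\qquad\text{for all }P\in\mathcal P .$$

Use Proposition 3 with target $(\mathbb E\tilde\Pi_j)_j$ and $F=\Pi$, which has rank $l$ and degree at most $2n$. By Lemmas 7 and 8, the squared distance between this target and $(\Pi_{(j)})_j$ is at most $C(nd^4+1)$. After step 2, the total squared error relative to $(\Pi_{(j)})_j$ is therefore at most $C(l+n)d^6$. Step 3 at most doubles each distance.

Within the $j$-th band, $\|\Pi(\theta)-\Pi_{(j)}\|_F^2\le\omega_j$. Hence $\|\hat\Pi-\Pi\|_2^2\le C(l+n)d^6/K'$. Substituting $K'=N/(2M)$ completes the proof. ∎

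We now return to the ARMAX parametrization of [1]. Given key nodes, the $i$-th equation of (1) is $A_{(i)}(z^{-1})y_{(i)}=B_{(i)}(z^{-1})y_l$, with $A_{(i)}$ monic and prescribed degrees at most $q$. Write it as $R_\vartheta y=0$, where $\vartheta$ lists the free coefficients. Put

$$\kappa=\min_{|\xi|=1}\|(R_\xi-R_0)\Pi\|_2 .$$

This number is positive exactly when the coefficients are identifiable.

**Corollary 10 (Rank, key nodes and ARMAX coefficients).** *Let $\varepsilon=\|\hat\Pi-\Pi\|_2$.*

*(a) If $\varepsilon^2<\frac12$, then $\hat\Pi$ has rank $l$ on more than half of the bands.*

*(b) The rows of $\Theta$ indexed by a set $\mathcal S$ of $l$ nodes have full normal rank if and only if $\pi^{-1}\int_0^\pi\lambda_{\min}(\Pi_{\mathcal S\mathcal S})\,\mathrm d\theta>0$. Substituting $\hat\Pi$ changes this number by at most $\varepsilon$, for every $\mathcal S$.*

*(c) If $\kappa>0$ and $2\sqrt{q+1}\,\varepsilon\le\kappa$, the linear least squares estimate $\hat\vartheta=\arg\min_\xi\|R_\xi\hat\Pi\|_2$ satisfies*

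$$|\hat\vartheta-\vartheta|\le\frac{2\varepsilon}\kappa\max_{|z|=1}|R_\vartheta(z)|.$$

*Proof.* Part (a) follows from $|\operatorname{rank}P-\operatorname{rank}P'|\le\|P-P'\|_F^2$ for orthogonal projectors. Part (b) follows from $\Pi_{\mathcal S\mathcal S}=\Theta_{\mathcal S}\Theta_{\mathcal S}^*$ and Weyl's inequality.

For (c), note that $|R_\xi-R_0|\le\sqrt{q+1}\,|\xi|$ on the circle. The map $\xi\mapsto(R_\xi-R_0)\hat\Pi$ therefore has smallest singular value at least $\kappa/2$. The residual at the true parameter is $R_\vartheta(\hat\Pi-\Pi)$, which gives the bound. ∎

In particular, thresholding $\hat\vartheta$ recovers the zero pattern of $H$ once this error is below half the smallest nonzero coefficient magnitude.

## VI. Worst-case examples

### A. Example 1: filtering

**Theorem 11.** *If $N\ge l+n\ge1$ and $\beta\ge C(pN)^5$, every estimator has risk at least $\sigma^2\{lN+m(l+n)-2\}$ at some $y\in\mathcal L(l,n)$ with $\|y\|_F\le\beta\sigma$.*

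*Proof.* Take $\sigma=1$ and $D=lN+m(l+n)\le pN$. Let $U_0\in\mathbb R^{l\times N}$ contain $I_l$ in the columns $n,\dots,n+l-1$ and zeros elsewhere. For a large number $\varrho$, consider

$$y_l=\varrho U_0+U,\qquad y_m=\varrho^{-1}H_0y_l+T_0 ,$$

where $T_0$ is supported on the first $n$ columns. Such a $T_0$ is the free response of a shift register with $n$ states, so $y\in\mathcal L(l,n)$. Let the $D$ free entries of $(U,H_0,T_0)$ range over $[-\pi\sqrt D,\pi\sqrt D]$.

If the term $\varrho^{-1}H_0U$ is dropped, these entries are observed directly in independent unit noise. By Lemma 14(c), their Bayes risk is then at least $D/(1+1/D)\ge D-1$.

The dropped term has norm at most $\pi^2D^2/\varrho$, which also bounds the total variation distance between the two experiments. Any estimate of $y$ yields an estimate of the entries by reading off coordinates and clipping them to the cube. The clipped loss is at most $4\pi^2D^2$. Restoring the term therefore lowers the bound by at most $CD^4/\varrho$. Choose $\varrho=CD^4$ to make this at most one. All the records then have norm at most $C(pN)^5$. ∎

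### B. Example 2: identification

**Theorem 12.** *Let $l,m\ge1$, $0<\gamma\le1$ and $\gamma^2N\ge m(l+n)^2$. For every estimator, there is a stable $H$ of degree at most $n$ such that, for the stationary Gaussian process with $\Phi_y=\gamma\sigma^2\Pi$,*

$$\mathbb E\|\hat\Pi-\Pi\|_2^2\ge\frac{m(l+n)}{128\,\gamma^2N}.$$

*Proof.* Take $\sigma=1$, and let $\iota$ be the first coordinate vector of $\mathbb R^l$. Consider

$$H(z)=H_0+\sum_{j=1}^nh_j\iota^\top z^{-j},$$

where the $D=m(l+n)$ entries of $H_0,h_1,\dots,h_n$ equal $\pm a$, with $a=1/(4\gamma\sqrt N)$. Then $H$ has degree at most $n$ and norm at most one on the circle. For two such matrices,

$$\|\Pi-\Pi'\|_F^2=2\big\|(I+HH^*)^{-1/2}(H-H')(I+H'^*H')^{-1/2}\big\|_F^2 .$$

By Parseval's identity, $\|\Pi-\Pi'\|_2^2$ lies between $2a^2$ and $8a^2$ times the Hamming distance between the sign patterns.

The covariance matrices $\Sigma,\Sigma'$ of the data lie between $I$ and $2I$. For neighboring patterns, the Kullback–Leibler divergence is therefore at most

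$$\tfrac12\|\Sigma-\Sigma'\|_F^2\le\tfrac12\gamma^2N\|\Pi-\Pi'\|_2^2\le\tfrac14 .$$

Round $\hat\Pi$ to the nearest member of the family, which at most doubles its error. By Lemma 14(d), the worst-case expected Hamming error is at least $D/4$. The risk is thus at least $a^2D/8$. ∎

These processes satisfy Assumption 1, and a $\beta$ polynomial in $pN$ suffices for them.

## VII. Conclusion

For $m\ge l$, filtering and identification of a low rank process under white measurement noise are both governed by the number $p(l+n)$, up to logarithmic factors. Linear algebra attains both rates without knowledge of the rank, the order or the key nodes. No nonconvex search and no model of the latent spectrum are needed.

The results have limits. The noise is Gaussian and isotropic with known variance, as in [1], and Algorithm 2 needs a lower bound on the excitation. The filter uses the whole record. Unlike the bound of [14] for $l=0$ and $p=1$, ours depends logarithmically on the amplitude. The logarithmic powers are large and have not been optimized, and no numerical performance is claimed. Finally, $\hat\Pi$ is piecewise constant, and its conversion to a model of the exact order in Corollary 10 depends on the identifiability margin $\kappa$.

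## Appendix: Some useful results

The first lemma is due to Koltchinskii, Lounici and Tsybakov [20], up to the constant. We include a proof that covers complex matrices.

**Lemma 13.** *If $\|\tilde A-A\|\le\tau$, then $\hat A=\mathrm{SVT}_\tau(\tilde A)$ satisfies*

$$\|\hat A-A\|_F^2\le\|B-A\|_F^2+8\tau^2\operatorname{rank}B\qquad\text{for every }B .$$

*Proof.* We have $\tilde A-\hat A=\tau V$, where $\|V\|\le1$ and $\langle V,\hat A\rangle=\|\hat A\|_*$. Put $\Delta=\hat A-B$ and $r=\operatorname{rank}B$. Let $\Delta_2$ be the compression of $\Delta$ to the orthogonal complements of the column and row spaces of $B$, and let $\Delta_1=\Delta-\Delta_2$. Then $\|\Delta_1\|_*\le\sqrt{2r}\|\Delta\|_F$ and $\|\hat A\|_*\ge\|B\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$. Hence

$$\operatorname{Re}\langle\hat A-A,\Delta\rangle\le\tau\big(\|\Delta\|_*+\|B\|_*-\|\hat A\|_*\big)\le2\tau\sqrt{2r}\,\|\Delta\|_F .$$

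Twice the left side equals $\|\hat A-A\|_F^2+\|\Delta\|_F^2-\|B-A\|_F^2$. Maximizing over $\|\Delta\|_F$ gives the claim. ∎

**Lemma 14 (Standard inequalities).**

*(a) [27] Let $\xi$ be a real standard Gaussian vector and $Q\succeq0$. With probability at least $1-2e^{-t}$,*
$$|\xi^\top Q\xi-\operatorname{tr}Q|\le2\|Q\|_F\sqrt t+2\|Q\|t .$$

*(b) (Matrix Hoeffding [28].) For independent centered $p\times p$ matrices with $\|D_j\|\le a_j$,*
$$\Pr\Big(\Big\|\sum_jD_j\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{8\sum_ja_j^2}\Big).$$

*(c) (van Trees [29].) There is a prior on $[-a,a]$ under which the Bayes squared error for a normal mean with unit variance is at least $(1+\pi^2/a^2)^{-1}$.*

*(d) (Assouad [29].) Suppose laws indexed by $\{\pm1\}^D$ have Kullback–Leibler divergence at most $\frac14$ between neighbors. Then every estimator has worst-case expected Hamming error at least $D/4$.*
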